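# On the Worth of a Gradient in High-dimensional Polynomial Chaos Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

An adjoint solver returns all partial derivatives of a scalar Quantity of Interest (QoI) for roughly the price of one more simulation. We determine the asymptotic worth of such data, assumed exact, for two standard regularity classes of parametric differential equations. Errors are root-mean-square errors, in the worst case over the class and over the number of inputs.

For uniform inputs and holomorphic QoIs with anisotropy weights bounded in $\ell^q$, $0<q<1$, the optimal error from $N$ function values is of order $N^{1/2-1/q}$ when the weights are known. We prove that the optimal error from $N$ values and gradients is
$$
N^{1/2-1/q}\exp\Big(-\Big(\tfrac{\sqrt{(1-q)(2-q)}}{q}+o(1)\Big)\sqrt{\log N\,\log\log N}\Big).
$$
A single thresholding algorithm attains this error from plain Monte Carlo samples, knowing neither $q$, the weights, nor their order. The lower bound holds for all adaptive randomized methods, even those that know the weights.

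For Gaussian inputs and the weighted Hermite classes of lognormal problems, with known weights and sufficient smoothness, we obtain the same law with rate $N^{-1/q}$ and constant $\sqrt2/q$. On both classes, no fixed order of derivatives improves the algebraic rate.

**Keywords:** Polynomial chaos; Uncertainty quantification; Gradient-enhanced approximation; Sparse approximation; Information complexity

## 1. Introduction

Models of engineering systems often depend on a very large number of uncertain inputs, for instance the coefficients of a random field. Uncertainty Quantification (UQ) for such models is limited by the number of simulations that can be afforded. We describe the inputs by a vector $\Xi=(\Xi_1,\dots,\Xi_d)$ of independent random variables and the QoI by a scalar $u(\Xi)$. Its polynomial chaos expansion (PCE) [1, 2] is
$$
u(\Xi)=\sum_{\nu\in\mathbb N_0^d}c_\nu\psi_\nu(\Xi),\qquad c_\nu=\mathbb E[u(\Xi)\psi_\nu(\Xi)],
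$$
where the $\psi_\nu$ are orthonormal polynomials.

When weights measuring the influence of the inputs are $q$-summable, the best $N$ terms of this expansion converge at a rate $N^{-\alpha}$ independent of $d$. Here $\alpha=1/q-1/2$ for holomorphic functions of uniform inputs [3, 4, 5], and $\alpha=1/q$ for the classes arising in lognormal diffusion [6]. Non-intrusive methods attain these rates from $O(N)$ function values when the weights are known [7].

In the holomorphic case, Monte Carlo sampling loses at most logarithmic factors [8]. Adcock, Dexter and Moraga [9] showed that no $N$ deterministic linear measurements give a better rate. They also showed that such measurements give no uniform convergence when the order of the weights is unknown.

These lower bounds do not apply to gradient data, because one adjoint solve supplies $d$ measurements and $d$ is unbounded. Peng, Hampton and Doostan [10], following [11], analyzed gradient-enhanced $\ell_1$-minimization for Hermite PCE. They observed clear savings for an elliptic equation with a lognormal coefficient, while their analysis aimed to show that derivatives do not reduce stability. Guo, Narayan and Zhou [12] treated other polynomial families. Adcock and Sui [13] proved that gradients give an error bound in a stronger norm for the same order of sample size, and sampling strategies for gradient-augmented regression were developed in [14].

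We know of no result that decides whether gradient data can beat the rate $N^{-\alpha}$ on these classes, or by how much.

### 1.1. Contribution of this work

We answer both questions. Put $\lambda_N=\sqrt{\log N\log\log N}$. In the minimax sense of Section 2.1, $N$ gradient samples are as accurate as
$$
N\exp\big((\gamma+o(1))\lambda_N\big)
$$
function values. Here $\gamma=2\sqrt{(1-q)/(2-q)}$ for the holomorphic classes, and $\gamma=\sqrt2$ for the Hermite classes of smoothness $r>1+4/q$. The gain exceeds every power of $\log N$ and is smaller than every power of $N$.

In the holomorphic case, one algorithm attains this accuracy for all $q\in(0,1)$ from Monte Carlo samples, with no information on which inputs matter. Function values at the same points give no convergence that is uniform in $d$. If, in addition, each term of the PCE involves at most $k$ inputs, for a fixed $k\ge3$, the same algorithm attains the optimal algebraic rate $\alpha k/(k-1)$.

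The algorithm uses the fact that $c_\nu$ can be read from $\partial u/\partial\Xi_j$ for any input $j$ occurring in $\psi_\nu$. It chooses the input along which the current residual varies least. Only $y$ inputs can each carry a fraction $1/y$ of the residual, so the coefficients that are hard to estimate depend on few inputs.

Several ingredients have earlier sources.

- Reading an unknown from the least crowded of several equations underlies the estimation of sparse Hessians [15] and the results of Musco and Ramesh on matrices with known sparsity pattern [16].
- Correcting a residual with fresh samples goes back to [17, 18], and appears for Sobolev norms in [19].
- We use hard thresholding [20], medians of means [21], and sampling densities in the spirit of [22].
- The counting argument is a form of Rankin's method [23], which produces the scale $\lambda_N$ also for Dirichlet polynomials [24].

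Section 2 states the problem and the algorithms. Section 3 presents the results, and Section 4 applies them to elliptic equations. Section 5 contains the proofs.

## 2. Method Synopsis

### 2.1. Problem statement

We write $\partial_j$ for the $j$th partial derivative, $\partial_0f=f$, and $\|f\|_s$ for the $L^s$ norm under the law of $\Xi$. The Sobolev norm is $\|f\|_{H^1}^2=\sum_{j=0}^d\|\partial_jf\|_2^2$.

Fix $q>0$ and $B>0$. A weight vector $b\in(0,\infty)^d$ is *admissible* if $\sum_jb_j^q\le B^q$. We consider two settings.

**Uniform setting.** Here $\Xi$ is uniform on $[-1,1]^d$ and $0<q<1$. For $\rho\ge1$, let $E_\rho=\{(z+z^{-1})/2:1\le|z|\le\rho\}$. Let $\mathcal R(b)$ be the union of the sets $E_{\rho_1}\times\dots\times E_{\rho_d}$ with
$$
\sum_{j=1}^d b_j\Big(\frac{\rho_j+\rho_j^{-1}}2-1\Big)\le1. \tag{1}
$$
As in [9], $\mathcal F(b)$ consists of the real functions on $[-1,1]^d$ that extend holomorphically to a neighborhood of $\mathcal R(b)$, with modulus at most $1$ on $\mathcal R(b)$. We set
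$$
\alpha=\frac1q-\frac12,\qquad \gamma=2\sqrt{\frac{1-q}{2-q}}.
$$

**Gaussian setting.** Here $\Xi$ is standard Gaussian, $q>0$, and $r>1+4/q$ is a fixed integer. Following [6], $\mathcal F(b)$ consists of the smooth functions with
$$
\sum_{\mu\in\{0,\dots,r\}^d}\frac{b^{-2\mu}}{\mu!}\|\partial^\mu u\|_2^2\le1. \tag{2}
$$
We set $\alpha=1/q$ and $\gamma=\sqrt2$.

A *method of order $m$* selects $N$ points and observes, exactly, all derivatives of $u$ of order at most $m$ at each. It may be adaptive, randomized and nonlinear, subject only to measurability. Its output is a function $\hat u$. Define
$$
\mathcal E_N^{(m)}=\sup_{d}\ \sup_{b\text{ admissible}}\ \inf_{\text{methods of order }m}\ \sup_{u\in\mathcal F(b)}\big(\mathbb E\|u-\hat u\|_2^2\big)^{1/2}. \tag{3}
$$
The method in (3) may depend on $b$. We call the case $m=0$ *standard* and the case $m=1$ *gradient-enhanced*.

Throughout, $L=\log N$ and $\ell=\log L$, so that $\lambda_N=\sqrt{L\ell}$. Constants, $o(1)$ terms and the meaning of "large $N$" may depend on the fixed parameters of a statement, but never on $d$, $b$ or $u$.

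### 2.2. Polynomial chaos expansion

Let $|\nu|=\sum_j\nu_j$, $\operatorname{supp}\nu=\{j:\nu_j>0\}$, and
$$
\omega_\nu=\prod_{j=1}^d(2\nu_j+1).
$$

In the uniform setting, the $\psi_\nu$ are Legendre polynomials and $|\psi_\nu|\le\omega_\nu^{1/2}$. For $j\in\operatorname{supp}\nu$, let $g_{\nu,j}$ be the antiderivative of $-\psi_\nu$ in $\xi_j$ that vanishes at $\xi_j=-1$. It vanishes at $\xi_j=1$ as well. Put $g_{0,0}=1$. Integration by parts, and integration from the nearer endpoint, give
$$
\mathbb E[f\psi_\nu]=\mathbb E[g_{\nu,j}\,\partial_jf],\qquad |g_{\nu,j}|\le\omega_\nu^{1/2}. \tag{4}
$$
We measure Legendre coefficient vectors in the norm $\|c\|_\omega^2=\sum_\nu\omega_\nu^8c_\nu^2$.

In the Gaussian setting, the $\psi_\nu$ are Hermite polynomials and $\partial_j\psi_\nu=\sqrt{\nu_j}\,\psi_{\nu-e_j}$. The identity in (4) then holds with $g_{\nu,j}=\psi_{\nu-e_j}/\sqrt{\nu_j}$ and $g_{0,0}=1$. Moreover, $\|u\|_{H^1}^2=\sum_\nu(1+|\nu|)c_\nu^2$, which is the gradient-normalization of [10]. Condition (2) becomes
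$$
\sum_\nu\sigma_\nu c_\nu^2\le1,\qquad \sigma_\nu=\prod_{j=1}^d\sum_{i=0}^r\binom{\nu_j}{i}b_j^{-2i}.
$$
We put $a_\nu=(\omega_\nu/\sigma_\nu)^{1/2}$.

### 2.3. Coefficient estimation with gradient information

**Algorithm 1 (uniform setting).** Let
$$
K=\lceil L^2\rceil,\qquad R=2\lceil L^4\rceil+1,\qquad n=\lfloor N/(KR)\rfloor,
$$
and let $Y$ be the largest power of two not exceeding $\sqrt n/4$. For large $N$, we have $n\ge N/L^7$. Start from $\hat c=0$, and perform the following round at each of the levels $\varepsilon=N,N/2,\dots,2^{1-K}N$.

1. Draw $R$ new batches of $n$ independent uniform points. Let $\operatorname{med}[\varphi]$ denote the median of the $R$ batch averages of a function $\varphi$. Let $f=u-\sum_\nu\hat c_\nu\psi_\nu$.
2. For $j=0,\dots,d$, compute
$$
\hat D_j=\operatorname{med}[(\partial_jf)^2],\qquad \tau_j=5\sqrt{(\hat D_j+2\varepsilon^2/Y)/n}.
$$
3. Let $j(0)=0$. For $\nu\ne0$, let $j(\nu)$ be the first index minimizing $\hat D_j$ over $\operatorname{supp}\nu$. For $|\nu|\le K$, compute
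$$
z_\nu=\hat c_\nu+\operatorname{med}[g_{\nu,j(\nu)}\,\partial_{j(\nu)}f].
$$
4. Set $c'_\nu=z_\nu$ if $|\nu|\le K$ and $|z_\nu|>2\omega_\nu^{1/2}\tau_{j(\nu)}$. Otherwise set $c'_\nu=0$.
5. Replace $\hat c$ by $c'$ if $\|c'-\hat c\|_\omega\le2\varepsilon$.

The output is $\hat u=\sum_\nu\hat c_\nu\psi_\nu$. None of $b$, $q$ and $B$ enters the algorithm.

**Algorithm 2 (Gaussian setting).** This algorithm is given $b$ and a tolerance $\varepsilon\le1$. Order the inputs so that $b_1\ge b_2\ge\cdots$. Let $\Lambda=\{\nu:a_\nu\ge\varepsilon\}$, which is a finite set. Put $j(0)=0$ and $j(\nu)=\max\operatorname{supp}\nu$ otherwise, and define
$$
Q_j=\sum_{\nu\in\Lambda,\ j(\nu)=j}(1+|\nu|)\,g_{\nu,j}^2,\qquad \beta=\mathbb E\max_{0\le j\le d}Q_j,\qquad w=\beta^{-1}\max_{0\le j\le d}Q_j.
$$
Start from $\hat c=0$ and perform $K=\lceil L^2\rceil$ rounds. In each, let $f=u-\sum_\nu\hat c_\nu\psi_\nu$, and draw $\lfloor N/K\rfloor$ new independent points with density $w$ relative to the Gaussian measure. For every $\nu\in\Lambda$, add to $\hat c_\nu$ the sample average of $g_{\nu,j(\nu)}\,\partial_{j(\nu)}f/w$.

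## 3. Theoretical Discussion

We first record what function values achieve, and then turn to gradients.

### 3.1. Standard sampling analysis

The following facts serve as the baseline. They are randomized counterparts of known results; compare [7, 9].

**Proposition 3.1.**

1. *In both settings, $cN^{-\alpha}\le\mathcal E_N^{(0)}\le CN^{-\alpha}$ for some constants $c,C>0$.*
2. *In the uniform setting, there is $c>0$ with the following property. For every $N$ and all sufficiently large $d$, every method that uses only function values at $N$ independent uniform points has worst-case root-mean-square $L^2$ error at least $c$ on the union of the admissible classes $\mathcal F(b)$.*

### 3.2. Gradient-enhanced sampling analysis

Gradient data overcome both limitations.

**Theorem 3.1.** *In the uniform setting, let $0<\gamma'<\gamma$. For all large $N$, every $d$, every admissible $b$ and every $u\in\mathcal F(b)$, Algorithm 1 satisfies*
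$$
\big(\mathbb E\|u-\hat u\|_{H^1}^2\big)^{1/2}\le6\,\big(Ne^{\gamma'\lambda_N}\big)^{-\alpha}.
$$

**Theorem 3.2.** *In the Gaussian setting, let $0<\gamma'<\gamma$ and $\varepsilon=(Ne^{\gamma'\lambda_N})^{-\alpha}$. For all large $N$, every $d$, every admissible $b$ and every $u\in\mathcal F(b)$, Algorithm 2 satisfies*
$$
\big(\mathbb E\|u-\hat u\|_{H^1}^2\big)^{1/2}\le2\varepsilon.
$$

No method improves on the constant $\gamma$, even in the weaker $L^2$ norm.

**Theorem 3.3.** *In both settings, for each fixed $m\ge1$,*
$$
\mathcal E_N^{(m)}\ge\Big(N\exp\big((\gamma\sqrt m+o(1))\lambda_N\big)\Big)^{-\alpha}.
$$

Letting $\gamma'$ increase to $\gamma$ gives the main conclusion.

**Corollary 1.** *In both settings,*
$$
\mathcal E_N^{(1)}=\Big(N\exp\big((\gamma+o(1))\lambda_N\big)\Big)^{-\alpha}.
$$
*The same formula holds if the $L^2$ norm in (3) is replaced by the $H^1$ norm.*

**Remark 3.1.** In the cost model of [10], a gradient sample costs a fixed multiple of a function value. By Proposition 3.1 and Corollary 1, the ratio of standard cost to gradient-enhanced cost at equal minimax accuracy is $\exp((\gamma+o(1))\lambda_N)$, whatever that multiple is.

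**Remark 3.2.** The proof of Theorem 3.3 also applies to the initial segments of the single sequence $b_j=Bj^{-1/q}$. This sequence is $q'$-summable for every $q'>q$. Its optimal dimension-independent algebraic rate is therefore exactly $\alpha$, for every fixed order of derivatives.

### 3.3. A note on bounded interaction order

The absence of an algebraic gain is caused by terms that involve many inputs at once. Let $\mathcal F_k(b)$ consist of the $u\in\mathcal F(b)$ with $c_\nu=0$ whenever $|\operatorname{supp}\nu|>k$. Let $\mathcal E^{(1)}_{N,k}$ be defined by (3) with $\mathcal F_k(b)$ in place of $\mathcal F(b)$.

**Theorem 3.4.** *In the uniform setting, fix $k\ge3$. There are $c,C>0$ such that, for all large $N$,*
$$
cN^{-\alpha k/(k-1)}\le\mathcal E^{(1)}_{N,k}\le N^{-\alpha k/(k-1)}(\log N)^C.
$$
*Algorithm 1 attains the upper bound without knowing $k$.*

The standard rate on these smaller classes is still $\alpha$, since the lower bound in Proposition 3.1(1) uses only linear functions.

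## 4. Examples

Consider the problem $-\nabla\cdot(a(x,\Xi)\nabla v)=1$ on a bounded domain, with zero boundary values. Let the QoI $u(\Xi)$ be a bounded linear functional of $v\in H_0^1$.

### 4.1. Case I: Elliptic equation with affine coefficient

Let $a=\bar a+\sum_j\Xi_j\phi_j\ge a_{\min}>0$, with uniform inputs, and put $b_j=2\|\phi_j\|_\infty/a_{\min}$. Condition (1) gives $\operatorname{Re}a\ge a_{\min}/2$ on $\mathcal R(b)$. By the Lax–Milgram lemma, $u$ belongs to a multiple of $\mathcal F(b)$ that does not depend on $d$.

For example, suppose that $\sum_j\|\phi_j\|_\infty^{1/2}$ is bounded independently of $d$. The standard guarantee is of order $N^{-3/2}$. Algorithm 1, which is told nothing about the $\phi_j$, has error at most $N^{-3/2}\exp(-(\sqrt3-o(1))\lambda_N)$.

### 4.2. Case II: Elliptic equation with lognormal coefficient

Let $a=\exp(\sum_j\Xi_j\phi_j)$, with Gaussian inputs. This is the type of coefficient tested in [10]. Suppose that a sequence $b\in\ell^q$ satisfies
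$$
\sup_x\sum_j|\phi_j(x)|/b_j<(\log2)/\sqrt r
$$
for an integer $r>1+4/q$. The derivative estimates of [6] place $u$ in a multiple of $\mathcal F(b)$. Algorithm 2 is linear in $u$, so its error is at most $N^{-1/q}\exp(-(\sqrt2/q-o(1))\lambda_N)$.

## 5. Proofs

### 5.1. Auxiliary lemmas

The first two lemmas quantify the extra summability of the coefficients that depend on only $y$ inputs. For $0\le h\le1/2$, we write
$$
t=q(1-h).
$$
By Hölder's inequality, every set $V$ of at most $y$ inputs satisfies
$$
\sum_{j\in V}b_j^t\le B^ty^h. \tag{5}
$$

**Lemma 5.1.** *In the uniform setting, there are constants $C$ and $\theta>1$ with the following property. For each admissible $b$ there are numbers $\bar c_\nu$ such that $|c_\nu|\le\bar c_\nu$ for all $u\in\mathcal F(b)$, and*
$$
\sum_{\operatorname{supp}\nu\subset V}\theta^{|\nu|}\omega_\nu^9\,\bar c_\nu^{\,t}\le C\exp\big(Cy^{h/(1-q)}\big)
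$$
*whenever $y\ge1$, $|V|\le y$ and $0\le h\le1/2$. For $h=0$, the bound does not depend on $V$.*

*Proof.* We follow the summability arguments of [3, 4, 5], keeping track of $y$.

A univariate function holomorphic near $E_\rho$ and bounded by $1$ on $E_\rho$ has $i$th Chebyshev coefficient at most $2\rho^{-i}$ in modulus. Chebyshev polynomials have $L^2$ norm at most $1$, and those of degree below $i$ are orthogonal to $\psi_i$. The $i$th Legendre coefficient is therefore at most $2\rho^{-i}/(1-\rho^{-1})$. Applying this in each variable of $\operatorname{supp}\nu$ gives
$$
|c_\nu|\le\prod_{j\in\operatorname{supp}\nu}\frac{2\rho_j^{-\nu_j}}{1-\rho_j^{-1}} \tag{6}
$$
for all $\rho_j>1$ satisfying (1).

Put
$$
\kappa=1+1/B,\quad C_1=2(B+1),\quad \theta=\kappa^{q/4},\quad C_2=eC_1(3^9\theta)^{2/q}.
$$
The weights other than the $J$ largest have sum at most $BJ^{1-1/q}$. Hence there is a set $I$, of size bounded in terms of $q$ and $B$, such that $x_j:=C_2b_j$ satisfies $\sum_{j\notin I}x_j\le1/8$.

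Split $\nu$ into its restrictions $\nu'$ to $I$ and $\mu$ to the complement of $I$. Take $\rho_j=\kappa+\mu_j/(b_j|\mu|)$ on $\operatorname{supp}\mu$, and $\rho_j=\kappa$ elsewhere. Condition (1) holds because $(\rho+\rho^{-1})/2-1\le(\rho-1)/2$ and $\sum_jb_j\le B$. Using $i!\le i^i\le e^ii!$ in (6), we obtain
$$
|c_\nu|\le\bar c_\nu:=C_1^{|\operatorname{supp}\nu|}\kappa^{-|\nu'|}\frac{|\mu|!}{\mu!}(eb)^\mu.
$$

The sum in the lemma now factors. The sum over $\nu'$ is bounded by a constant, since $\theta\kappa^{-t}\le\kappa^{-q/4}$ and $|I|$ is bounded. Since $2i+1\le3^i$, the sum over $\mu$ is at most
$$
Z=\sum_{\operatorname{supp}\mu\subset V\setminus I}\Big(\frac{|\mu|!}{\mu!}x^\mu\Big)^t.
$$
If $V\setminus I$ is empty, then $Z=1$. Otherwise, with $j$ ranging over $V\setminus I$, put
$$
s=\sum_jx_j^t,\qquad \vartheta_j=\min\{1/2,\ 4sx_j^{1-t}\}.
$$
Then $\sum_jx_j/\vartheta_j\le1/4+1/4$. Hölder's inequality and the multinomial theorem give
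$$
Z\le\Big(1-\sum_j\frac{x_j}{\vartheta_j}\Big)^{-t}\prod_j\big(1-\vartheta_j^{t/(1-t)}\big)^{-(1-t)}
\le2\exp\Big(C\sum_j\vartheta_j^{t/(1-t)}\Big),
$$
where we used $\vartheta_j^{t/(1-t)}\le2^{-q/2}$. Finally, by (5),
$$
\sum_j\vartheta_j^{t/(1-t)}\le(4s)^{1/(1-t)}\le Cy^{h/(1-q)}.\qquad\blacksquare
$$

**Lemma 5.2.** *In the Gaussian setting, write $a_\nu=\prod_ja_j(\nu_j)$ with $a_j(0)=1$. Then*
$$
a_j(1)\le\sqrt3\,b_j,\qquad a_j(i)\le Ci^{(1-r)/2}b_j^2\quad(i\ge2). \tag{7}
$$
*There is $h_0>0$ such that, for $0\le h\le h_0$, $y\ge1$ and $|V|\le y$,*
$$
\sum_{\operatorname{supp}\nu\subset V}\omega_\nu a_\nu^t\le\exp(Cy^h).
$$

*Proof.* In the $j$th factor of $\sigma_\nu$, with $\nu_j=i$, keep only the term of index $\min\{i,r\}$. Its binomial coefficient is at least $(i/r)^r$, and equals $1$ if $i=1$. Together with $b_j\le B$ and $r\ge2$, this gives (7).

Choose $h_0\le1/2$ with $(r-1)q(1-h_0)>4$. Then $\sum_{i\ge1}(2i+1)a_j(i)^t\le Cb_j^t$. The sum in the lemma is at most $\prod_{j\in V}(1+Cb_j^t)$, and (5) applies. $\blacksquare$

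The next lemma allows the derivatives of the residual to be measured from Monte Carlo samples.

**Lemma 5.3.** *In the uniform setting, if $f=\sum_\nu f_\nu\psi_\nu$ is analytic on $[-1,1]^d$, then*
$$
\|f\|_{H^1}^2\le\sum_{j=0}^d\|\partial_jf\|_4^2\le\sum_\nu\omega_\nu^8f_\nu^2.
$$

*Proof.* First let $d=1$ and $G=\|f-f_0\|_\infty$. Since $\sum_{i\ge1}(2i+1)^{-2}<1/4$, the Cauchy–Schwarz inequality gives $4G^2\le\sum_{i\ge1}(2i+1)^3f_i^2$. Also,
$$
\mathbb Ef^4\le f_0^4+6f_0^2G^2+4|f_0|G^3+G^4\le(f_0^2+4G^2)^2.
$$
Markov's polynomial inequality gives $|\psi_i'|\le(2i+1)^{5/2}$. Therefore
$$
\|f\|_4^2\le\sum_{i\ge0}(2i+1)^3f_i^2,\qquad \|f'\|_4^2\le\sum_{i\ge1}(2i+1)^7f_i^2.
$$

Such inequalities pass to products. Apply one of them in the first variable, use the triangle inequality in $L^2$ of the remaining variables, and repeat. Thus $\|f\|_4^2\le\sum_\nu\omega_\nu^3f_\nu^2$, and $\|\partial_jf\|_4^2\le\sum_{\nu_j\ge1}\omega_\nu^7f_\nu^2$ for $j\ge1$. Sum over $j$ and use $1+|\operatorname{supp}\nu|\le\omega_\nu$. $\blacksquare$

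Our lower bounds use a volume argument. Estimates of this kind are classical in information complexity [25].

**Lemma 5.4.** *Let $\varphi_1,\dots,\varphi_M$ be orthonormal. Suppose that a class contains all functions $\sum_iv_i\varphi_i$ with $\max_i|v_i|\le A$. Any adaptive randomized method that observes at most $M/2$ linear functionals has worst-case root-mean-square error at least $e^{-4\pi}A\sqrt{M/2}$.*

*Proof.* Scale to $A=1$, fix the random seed, and project the output onto the span of the $\varphi_i$. By orthogonalizing and adding observations, we may assume that exactly $M_0=\lfloor M/2\rfloor$ orthonormal functionals of $v$ are observed. Each is determined by the earlier observations.

Let $\delta=e^{-4\pi}$, and let $G$ be the set of $v\in[-1,1]^M$ for which the error is at most $\delta\sqrt M$. Apply Fubini's theorem successively along the observed functionals. The vector of observations lies in a ball of radius $\sqrt M$ in $\mathbb R^{M_0}$. For each such vector, the corresponding slice of $G$ lies in a ball of radius $\delta\sqrt M$ and dimension $M-M_0$.

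In any dimension, a ball of radius $\sqrt M$ has volume at most $\int e^{\pi(M-|x|^2)}dx=e^{\pi M}$. Hence
$$
\operatorname{vol}(G)\le e^{2\pi M}\delta^{M/2}=1.
$$
The cube has volume at least $2$, so the mean square error for uniformly distributed $v$ is at least $\delta^2M/2$. Averaging over the seed completes the proof. $\blacksquare$

We apply Lemma 5.4 with $d=y$ and $b_j=By^{-1/q}$. The $\varphi_i$ are the $M=\binom yk$ basis functions with $\nu\in\{0,1\}^y$ and $|\nu|=k$.

In the uniform setting, (1) implies $\sum_j|z_j|\le(1+B)y^{1/q}/B$ on $\mathcal R(b)$. Since
$$
\sum_i|\varphi_i(z)|\le\frac{3^{k/2}}{k!}\Big(\sum_j|z_j|\Big)^k,
$$
we may take $A=C^{-k}k!\,y^{-k/q}$. In the Gaussian setting, $\sigma_\nu=(1+y^{2/q}/B^2)^k$, so we may take $A=C^{-k}y^{-k/q}M^{-1/2}$.

A sample of order $m$ supplies at most $(y+1)^m$ functionals. Consequently, if
$$
M=\binom yk\ge2N(y+1)^m, \tag{8}
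$$
then, after enlarging $C$,
$$
\mathcal E_N^{(m)}\ge
\begin{cases}
C^{-k}\,k!\,y^{-k/q}M^{1/2}&\text{in the uniform setting},\\
C^{-k}\,y^{-k/q}&\text{in the Gaussian setting}.
\end{cases} \tag{9}
$$

### 5.2. Proposition 3.1

*Proof.* The lower bound in (1) is (9) with $m=0$, $k=1$ and $y=2N$.

For the upper bound, take $h=0$ in Lemmas 5.1 and 5.2. The $i$th largest of the numbers $\bar c_\nu$, or of the numbers $a_\nu$, is then at most $Ci^{-1/q}$. The indices of the $s$ largest define a space that approximates every $u\in\mathcal F(b)$ within $Cs^{-\alpha}$ in $L^2$. By [7, Theorem 1], for any $s$-dimensional subspace of $L^2$, there is a randomized method using $O(s)$ function values whose mean square error is at most a universal multiple of the best squared error in that subspace. This proves (1).

For (2), put $b_*=3^{-1/q}B$ and $Z=1+1/b_*$. Consider
$$
u(\xi)=\frac{\xi_J}{2Z}+\sum_{i=0}^{N-1}v_i\xi_1^i.
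$$
Here $J$ is uniform on $\{2,\dots,d\}$, and the $v_i$ are independent and uniform on $|v_i|\le(2NZ^N)^{-1}$. This function lies in an admissible class with $b_1=b_J=b_*$ and all other weights sufficiently small.

Condition on the sample points. Their first coordinates are almost surely distinct, so the associated Vandermonde matrix is invertible. Given $J$, the data therefore have a density on $[-1,1]^N$, bounded by a finite number $H$ that depends only on those coordinates. Any guess of $J$ is then correct with conditional probability at most $\min\{1,2^NH/(d-1)\}$.

By dominated convergence, the probability of a correct guess tends to zero as $d\to\infty$. An approximation with $L^2$ error below $(4\sqrt3Z)^{-1}$ identifies $J$ from its linear coefficients, and (2) follows. $\blacksquare$

### 5.3. Theorem 3.1

We first analyze one round of Algorithm 1. At level $\varepsilon$, define
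$$
S(V,y)=\sum_{\operatorname{supp}\nu\subset V,\ |\nu|\le K}\omega_\nu^9\min\Big\{c_\nu^2,\frac{\varepsilon^2}{ny}\Big\}.
$$

**Lemma 5.5.** *Let $N$ be large, and suppose that $\|c-\hat c\|_\omega\le\varepsilon$ at the start of a round. There are sets $V_y$ with $|V_y|\le y$, for $y=2,4,\dots,Y$, such that, with conditional probability at least $1-e^{-L^3}$,*
$$
\|c-c'\|_\omega^2\le C\Big(\frac{\varepsilon^2}n+\sum_yS(V_y,y)+S(\{1,\dots,d\},Y)\Big)+\sum_{|\nu|>K}\omega_\nu^8c_\nu^2. \tag{10}
$$

*Proof.* Put $D_j=\|\partial_jf\|_2^2$, $F_j=\|\partial_jf\|_4^2$ and $\eta=\varepsilon^2/Y$. By Lemma 5.3,
$$
\sum_jD_j\le\sum_jF_j\le\varepsilon^2.
$$
For $y\ge1$, let $V_y=\{j\ge1:D_j\ge\varepsilon^2/y\}$. Then $|V_y|\le y$. Put $W=V_{N^3}$.

*Step 1: four estimates.* We claim that the following hold simultaneously with the stated probability.

- (a) $|\hat D_j-D_j|\le\eta$ for all $j$.
- (b) $\hat D_j\le\varepsilon^2/N^2$ for all $j\ge1$ outside $W$.
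- (c) $\|\partial_jf\|_1\le\operatorname{med}[|\partial_jf|]+4\sqrt{(D_j+\eta)/n}$ for all $j$.
- (d) $|\operatorname{med}[g_{\nu,j}\partial_jf]-(c_\nu-\hat c_\nu)|\le4\sqrt{\omega_\nu D_j/n}$ for $(\nu,j)=(0,0)$, and whenever $|\nu|\le K$ and $j\in\operatorname{supp}\nu\subset W$.

Suppose that one batch average violates a given estimate with probability at most $p\le1/16$. The median can violate it only if at least half of the batches do. This has probability at most $(4p)^{R/2}\le16p\,2^{-R}$.

The inequalities of Chebyshev and Markov, together with (4), allow the following choices of $p$.

- For (a), take $p=F_j^2/(n\eta^2)$. These numbers sum to at most $Y^2/n\le1/16$.
- For (b), take $p=D_jN^2/\varepsilon^2\le1/N$. These sum to at most $N^2$.
- For (c), take $p=D_j/(16(D_j+\eta))$. These sum to at most $Y$.
- For (d), take $p=1/16$. There are at most $K(N^3+1)^K$ pairs.

All these values of $p$ sum to at most $e^{4L^3}$, independently of $d$. Since $R\ge2L^4$, the claim follows.

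*Step 2: every coefficient is estimated accurately.* We show that
$$
|z_\nu-c_\nu|\le\omega_\nu^{1/2}\tau_{j(\nu)}\qquad(|\nu|\le K). \tag{11}
$$
If $\operatorname{supp}\nu\subset W$, this follows from (a) and (d).

Otherwise, (b) and the choice of $j=j(\nu)$ give $\hat D_j\le\varepsilon^2/N^2$. The Cauchy–Schwarz inequality in each batch yields $\operatorname{med}[|\partial_jf|]\le\varepsilon/N$. By (4), (c) and (a),
$$
|z_\nu-c_\nu|\le|z_\nu-\hat c_\nu|+|c_\nu-\hat c_\nu|
\le\omega_\nu^{1/2}\Big(\frac{2\varepsilon}N+4\sqrt{\frac{\hat D_j+2\eta}n}\Big).
$$
Since $2\varepsilon/N\le\sqrt{\eta/n}$ for large $N$, this proves (11).

*Step 3: thresholding.* If $z_\nu$ is kept, (11) shows that $|c_\nu|>\omega_\nu^{1/2}\tau_{j(\nu)}$. If it is discarded, then $|c_\nu|\le3\omega_\nu^{1/2}\tau_{j(\nu)}$. In both cases,
$$
|c_\nu-c'_\nu|^2\le9\,\omega_\nu\min\{c_\nu^2,\tau_{j(\nu)}^2\}.
$$
By (a), $\tau_0^2\le100\varepsilon^2/n$, and for $\nu\neq0$,
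$$
\tau_{j(\nu)}^2\le\frac{25}n\Big(\min_{j\in\operatorname{supp}\nu}D_j+3\eta\Big).
$$
Assign $\nu\neq0$ to the smallest $y\in\{2,4,\dots,Y\}$ with $\operatorname{supp}\nu\subset V_y$. The minimum above is then at most $2\varepsilon^2/y$, so $\tau_{j(\nu)}^2\le125\varepsilon^2/(ny)$. If there is no such $y$, then $\tau_{j(\nu)}^2\le100\varepsilon^2/(nY)$. Summing over $\nu$ with weights $\omega_\nu^8$ gives (10). $\blacksquare$

*Proof of Theorem 3.1.* Let $M=Ne^{\gamma'\lambda_N}$ and $\varepsilon_*=M^{-\alpha}$.

*Step 1: the right side of (10) is $o(\varepsilon^2)$, uniformly for $\varepsilon\ge\varepsilon_*$.* Since $|c_\nu|\le1$, Lemma 5.1 with $h=0$ gives $\|c\|_\omega\le C$. It also bounds the last sum in (10) by $C\theta^{-K}$, which is smaller than every power of $1/N$.

Next, use $\min\{c^2,\tau^2\}\le|c|^t\tau^{2-t}$ and $\varepsilon^{-t}\le M^{\alpha t}=M^{1-t/2-h}$. For $|V|\le y$, Lemma 5.1 gives
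$$
\frac{S(V,y)}{\varepsilon^2}\le CM^{-h}\Big(\frac M{ny}\Big)^{1-t/2}\exp\big(Cy^{h/(1-q)}\big). \tag{12}
$$
For $h=0$, this holds for every $V$. As $M/(nY)=N^{-1/2+o(1)}$, we obtain $S(\{1,\dots,d\},Y)=o(\varepsilon^2)$.

For the term $S(V_y,y)$, choose
$$
h=\frac{(1-q)\ell}{2\max\{\log y,\sqrt L\}}.
$$
Then $h\to0$ uniformly in $y$, and $y^{h/(1-q)}\le\sqrt L=o(\lambda_N)$. Since $N/L^7\le n\le N$, the logarithm of the right side of (12) is at most
$$
\Big(1-\frac q2\Big)\gamma'\lambda_N-\Big[hL+\Big(1-\frac q2\Big)\log y\Big]+o(\lambda_N).
$$
If $\log y\ge\sqrt L$, the arithmetic–geometric mean inequality bounds the bracket below by
$$
\sqrt{(1-q)(2-q)}\,\lambda_N=\Big(1-\frac q2\Big)\gamma\lambda_N.
$$
If $\log y<\sqrt L$, the same bound holds for large $N$, because $hL=\tfrac12(1-q)\sqrt\ell\,\lambda_N$.

Since $\gamma'<\gamma$, each of the $O(L)$ terms $S(V_y,y)$ is at most $\varepsilon^2e^{-\delta\lambda_N}$ for some fixed $\delta>0$. This completes Step 1.

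*Step 2: iteration.* For large $N$, the bound $\|c-\hat c\|_\omega\le\varepsilon$ holds at the first level $\varepsilon=N$. Suppose that it holds at a level $\varepsilon\ge\varepsilon_*$. On the event of Lemma 5.5, Step 1 gives $\|c-c'\|_\omega\le\varepsilon/2$. The update is then accepted, and the bound holds at the next level.

The last level is smaller than $\varepsilon_*$. Hence, with probability at least $1-Ke^{-L^3}$, the error is at most $\varepsilon_1$ at the start of the first level $\varepsilon_1<\varepsilon_*$. By the acceptance rule, all remaining updates together move $\hat c$ by at most $4\varepsilon_1$. The final error is thus at most $5\varepsilon_*$.

The acceptance rule also gives $\|\hat c\|_\omega\le4N$ in every case. By Lemma 5.3,
$$
\mathbb E\|u-\hat u\|_{H^1}^2\le25\varepsilon_*^2+25N^2Ke^{-L^3}\le36\varepsilon_*^2.\qquad\blacksquare
$$

### 5.4. Theorem 3.2

*Proof.* Let $n=\lfloor N/K\rfloor$, and let $T_i$ be the mean square $H^1$ error after $i$ rounds.

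For $\nu\notin\Lambda$, we have $1+|\nu|\le\omega_\nu<\varepsilon^2\sigma_\nu$. These terms contribute at most $\varepsilon^2$ to $T_i$. For $\nu\in\Lambda$, the updated coefficient is conditionally unbiased. The conditional variances, weighted by $1+|\nu|$, sum to at most
$$
\frac1n\sum_{j=0}^d\mathbb E\Big[\frac{Q_j(\partial_jf)^2}{w}\Big]\le\frac\beta n\|f\|_{H^1}^2.
$$
Therefore
$$
T_{i+1}\le\varepsilon^2+\frac\beta nT_i,\qquad T_0\le\sup_\nu a_\nu^2\le C. \tag{13}
$$

It remains to bound $\beta$. Group the inputs into blocks $y/2<j\le y$, with $y=1,2,4,\dots$. In such a block, $b_j\le Cy^{-1/q}$. Write an index with $j(\nu)=j$ as $\nu=\mu+ie_j$, where $\mu$ is supported in $\{1,\dots,j-1\}$. For $\nu\in\Lambda$, we have $1\le(a_\mu a_j(i)/\varepsilon)^t$ and $(1+|\nu|)/i\le3\omega_\mu$.

By (7), the part of $Q_j$ with $i=1$ is at most
$$
C\varepsilon^{-t}y^{-t/q}\sum_{\operatorname{supp}\mu\subset\{1,\dots,y\}}\omega_\mu a_\mu^t\,\psi_\mu^2.
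$$
This bound is the same for every $j$ in the block, so it also bounds the maximum over the block. By Lemma 5.2, its expectation is at most $C\varepsilon^{-t}y^{-1+h}\exp(Cy^h)$.

For the parts with $i\ge2$, bound the maximum over the block by the sum. By (7) and Lemma 5.2, the expectation of this sum is at most
$$
C\varepsilon^{-t}\,y\cdot y^{-2t/q}\exp(Cy^h)=C\varepsilon^{-t}y^{-1+2h}\exp(Cy^h).
$$

Put $M=\varepsilon^{-q}=Ne^{\gamma'\lambda_N}$, so that $\varepsilon^{-t}=M^{1-h}$. In each block, choose
$$
h=\frac{\ell}{2\max\{\log y,\sqrt L\}}.
$$
Then $h\le h_0$ for large $N$, and $y^h\le\sqrt L$. It follows that
$$
\beta\le1+Me^{C\sqrt L}\sum_y\exp(-hL-\log y).
$$
As in Section 5.3, $hL+\log y\ge\sqrt2\,\lambda_N$ for large $N$. There are $O(L)$ blocks with $y\le N$, and the other blocks contribute at most $2/N$ to the sum. Hence
$$
\beta\le N\exp\big(-(\sqrt2-\gamma'-o(1))\lambda_N\big)\le n/2.
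$$
Now (13) gives $T_K\le2\varepsilon^2+C2^{-K}\le4\varepsilon^2$. $\blacksquare$

### 5.5. Theorem 3.3

*Proof.* Fix $\chi>0$ and put $k=\lfloor\chi\sqrt{L/\ell}\rfloor$. Let $y\ge k$ be the smallest integer satisfying (8). It exists once $k>m$.

Since $y^k\ge N$, we have $\log y\ge L/k$, and therefore $k^2/y\to0$. Minimality of $y$ gives
$$
M=\frac y{y-k}\binom{y-1}k\le4Ny^m.
$$
Combining this with $M\ge(y/k)^k$ shows that $\log y=(1/\chi+o(1))\lambda_N$. For large $N$, we also have
$$
y^k\le2M\,k!,\qquad \log k!=(\chi/2+o(1))\lambda_N,\qquad k=o(\lambda_N).
$$

Let $\zeta=\gamma^2/2$. Then $\alpha\zeta=1/q-1$ in the uniform setting, and $\alpha\zeta=1/q$ in the Gaussian setting. In both, (9) yields
$$
\mathcal E_N^{(m)}\ge e^{-o(\lambda_N)}\big(M\,(k!)^\zeta\big)^{-\alpha}
\ge\Big(N\exp\Big(\Big(\frac m\chi+\frac{\zeta\chi}2+o(1)\Big)\lambda_N\Big)\Big)^{-\alpha}.
$$
The choice $\chi=\sqrt{2m/\zeta}$ gives $m/\chi+\zeta\chi/2=\gamma\sqrt m$. $\blacksquare$

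The classes $\mathcal F(b)$ increase with $b$, and $Bj^{-1/q}\ge By^{-1/q}$ for $j\le y$. This justifies Remark 3.2.

### 5.6. Theorem 3.4

*Proof.* For fixed $k$ and $m=1$, condition (8) holds for some $y$ of order $N^{1/(k-1)}$. The functions used in (9) belong to $\mathcal F_k(b)$, and the bound there is of order $y^{-\alpha k}$. This proves the lower bound.

For the upper bound, the sum $S(V_y,y)$ has at most $(yK+1)^k$ nonzero terms, each with $\omega_\nu\le(2K+1)^k$. Thus, for some $C_3>0$,
$$
S(V_y,y)\le L^{C_3}y^{k-1}\varepsilon^2/N.
$$
Put
$$
y_0=N^{1/(k-1)}L^{-C_3-4},\qquad M=ny_0L^{-4},\qquad \varepsilon_*=M^{-\alpha}.
$$
Since $k\ge3$, we have $y_0\le Y$ for large $N$.

Let $\varepsilon\ge\varepsilon_*$. For $y\le y_0$, the bound on $S(V_y,y)$ is at most $\varepsilon^2L^{-4}$. For $y\ge y_0$ and any $V$, estimate (12) with $h=0$ gives $S(V,y)\le C\varepsilon^2L^{-2}$. The right side of (10) is therefore $o(\varepsilon^2)$. Step 2 in the proof of Theorem 3.1 applies unchanged and gives an error of at most $6\varepsilon_*$. $\blacksquare$

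## 6. Conclusion

We determined the minimax error of gradient-enhanced approximation, up to a factor $e^{o(\lambda_N)}$, on holomorphic classes and on sufficiently smooth weighted Hermite classes with $q$-summable weights. One gradient sample is worth $\exp((\gamma+o(1))\lambda_N)$ function values. Adjoint information of fixed relative cost is therefore eventually cheaper by an unbounded factor, although the algebraic rate is unchanged. For uniform inputs, it also removes the need to know which inputs matter.

These results are asymptotic, assume exact data, and count model evaluations rather than arithmetic operations. The upper bounds hold in mean square for each fixed QoI. The lower bounds concern whole regularity classes, so a particular equation may allow faster methods. For derivatives of order $m\ge2$, only the lower bound is proved here.
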